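\documentclass{elsarticle}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LF}{\mathrm{Loss}_{\mathrm{Forward}}}
\newcommand{\LO}{\mathrm{Loss}_{\mathrm{Obs}}}
\newcommand{\LT}{\mathrm{Loss}_{\mathrm{Total}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{A Sharp Width--Loss Threshold for Neural Network Solutions of Forward-Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how small the physics-informed loss of a neural network must be in order to recover both the solution and the parameters of a linear evolution equation from finitely many point observations. The network has one hidden layer with $m$ nodes. Its weights are unrestricted and the loss is not regularized. We prove that a loss of size $o(1/K(m))$ forces convergence, where $K(m)=1$ in space dimension $d=1$ and $K(m)=1+\log m$ for $d=2$. For $d\ge3$, $K(m)=m^{(d-2)/d}$ for parabolic equations and $K(m)=m^{(d-2)/(d-1)}$ for hyperbolic equations. The threshold is sharp for parabolic equations and for wave equations: with tanh and many other activations, every wrong parameter attains a loss of order $1/K(m)$. This corrects and quantifies the convergence theorem of Jo, Son, Hwang and Kim. Finally, we show that loss minimizers are stable under noise uniformly in the width, and that the criterion fails for two hidden layers.
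\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
This paper asks when a small loss certifies that a neural network has solved a forward-inverse problem. In such a problem the solution of a differential equation and its model parameter are sought together, by minimizing the sum of the residuals and the misfit at finitely many observation points. Jo, Son, Hwang and Kim \cite[Theorem 3.4]{JSHK} state that, if the observations determine the parameter, then both unknowns converge whenever this total loss tends to zero.

The residual, however, is measured in $L^2$, while the observations are point values. In two or more space dimensions the former does not control the latter. A network may follow the solution for a wrong parameter and reach each observation by a narrow spike. We show that this does occur, so that the theorem needs a further hypothesis. One could exclude spikes by bounding the weights or by adding a Sobolev penalty. We find that for one hidden layer, the setting of the proofs in \cite{JSHK}, neither is necessary. The number of nodes alone gives a lower bound for the cost of a spike, and we compute its exact order.

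We make three contributions. First, we bound the \emph{pointwise} error of the forward problem by the loss and the width, for any $C^2$ activation and any weights (Theorem \ref{thm:forward}). Second, we give a necessary and sufficient condition on the size of the loss for convergence in the inverse problem (Theorem \ref{thm:main}), and deduce stability of the minimizers under noise (Corollary \ref{cor:noise}). Third, we show that the condition is no longer sufficient when a second hidden layer is added (Theorem \ref{thm:deep}).

The remainder of Section \ref{sec1} reviews related work and formulates the problem. Section \ref{sec2} defines the networks and the loss. Section \ref{sec3} contains the theorems and their proofs, Section \ref{sec4} applies them to the heat and wave equations, and Section \ref{sec5} concludes.

\subsection{Background}
Joint training of a solution and its model parameters was popularized by Raissi {\em et al} \cite{RPK}. Jo {\em et al} \cite{JSHK} analyzed it by combining universal approximation with energy estimates. For forward problems, Shin {\em et al} \cite{SDK} proved convergence under H\"older regularization, Zeinhofer {\em et al} \cite{ZMM} derived error estimates from the coercivity of the loss, and Bonito {\em et al} \cite{BDPS} designed discrete losses that control the error.

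Later results on inverse problems use richer data or regularization. Mishra and Molinaro \cite{MM} treat observations on an open set by conditional stability, and Cen {\em et al} \cite{CJQZ} survey error bounds for coefficient identification. Doum\`eche {\em et al} \cite{DBB} show that collocation losses can overfit, and obtain consistency from ridge and Sobolev penalties; see also Langer \cite{Langer}. More recently, Atchad\'e and Mukherjee \cite{AM} estimate parameters at the rate $n^{-1/2}$ from $n\to\infty$ random observations, using a Sobolev-penalized network. The spike phenomenon itself is well known in semi-supervised learning \cite{NSZ}. To our knowledge, no sharp convergence criterion was known for the unregularized loss with a fixed finite set of observations.

Our main tool is an inverse inequality for networks. Liu {\em et al} \cite{LMX} prove Bernstein inequalities for ReLU$^k$ networks with prescribed hidden weights, and Ling {\em et al} \cite{LMS} impose inverse inequalities as constraints on the trial class. We need one that holds for all weights, and for this we turn to ridge functions. Oskolkov \cite{Osk} in the plane, and Konovalov {\em et al} \cite{KLM} in any dimension, showed that ridge sums approximate radial functions essentially no better than polynomials do. Wang \cite{Wang} recently combined this fact with rescaling and spherical means to obtain lower bounds for ReLU approximation. Lemma \ref{lem:mean} below is a dual form of the same principle, and uses the Gegenbauer expansion of \cite{Osk,Pet}. We do not claim that principle as new. Our contribution is the sharp parabolic inequality derived from it, the matching constructions, and the resulting convergence theory.

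\subsection{Problem formulation}
Let $\Omega\subset\R^d$ be a bounded smooth domain, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We write $z=(t,x)$, and $\nabla,\dv,\Delta$ act in $x$. The state $u_p$ solves
\begin{equation}\label{eq:pde}
L_pu=0\ \text{ in }Q,\qquad Iu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Sigma .
\end{equation}
The parameter $p$ ranges over a compact metric space $P$, which may be infinite dimensional. Let
\[
A_pu=-\dv(a_p\nabla u)+a_p^1\cdot\nabla u+a_p^0u,
\]
where $a_p$ is symmetric positive definite on $\overline Q$ and the coefficients depend continuously on $p$ in $C^\infty(\overline Q)$. For an open set $U\subset\R^{1+d}$, let $W(U)$ be the space with norm
\[
\|v\|_{W(U)}^2=\int_U\big(v^2+v_t^2+|\nabla v|^2+|\nabla^2v|^2\big).
\]
We consider two cases.
\begin{itemize}
\item[(P)] $L_p=\partial_t+A_p$ and $Iu=u(0)$, and $f,g$ are the traces of a function in $W(Q)$. Then $u_p\in W(Q)$ exists and is unique. By interior regularity, $\{u_p\}$ is bounded in $C^k$ on compact subsets of $(0,T]\times\Omega$, for every $k$ \cite{LSU}.
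\item[(H)] $L_p=\partial_t^2+A_p$ and $Iu=(u(0),u_t(0))$, and $\{u_p\}$ is bounded in $C^\infty(\overline Q)$. This holds, for example, if $f\in C_c^\infty(\Omega)^2$ and $g=0$.
\end{itemize}
We write (H$_0$) for case (H) when each matrix $a_p$ is independent of $(t,x)$.

The observations consist of distinct points $z_1,\dots,z_n\in Q$ and values $y=(y_1,\dots,y_n)$. We set $F(p)=(u_p(z_i))_{i=1}^n$. The threshold is
\begin{equation}\label{eq:K}
K_\alpha(m)=\begin{cases}1,&d=1,\\ 1+\log m,&d=2,\\ m^{(d-2)/(d-2+\alpha)},&d\ge3,\end{cases}
\end{equation}
and we write $K=K_\alpha$, with $\alpha=2$ in case (P) and $\alpha=1$ in case (H). Note that $K$ is nondecreasing, $1\le K(m)\le m$, $K(2m)\le2K(m)$ and $K(m)/m\to0$.

\section{Methodology}\label{sec2}
Here we define the trial functions and the loss.

\subsection{Network architecture}
For an activation $\sigma\in C^2(\R)$, the networks with one hidden layer of $m$ nodes form the set
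\[
\cN_m=\Big\{c_0+\sum_{i=1}^mc_i\,\sigma(w_i\cdot z+b_i):\ w_i\in\R^{1+d},\ b_i,c_i\in\R\Big\}.
\]
It is contained in the case $D=1+d$ of the set of ridge sums
\[
\cR_m=\cR_m(\R^D)=\Big\{\sum_{i=1}^mg_i(\omega_i\cdot z):\ \omega_i\in S^{D-1},\ g_i\in C^2(\R)\Big\}.
\]
Being a sum of $m$ ridge functions is preserved by affine substitutions, including restriction to a time slice, and by convolution with a function in $C_c^\infty$. Our error bounds hold on all of $\cR_m$. Only the constructions need a condition on $\sigma$.

\begin{definition}\label{def:adm}
The activation $\sigma$ is \emph{admissible} if $\sigma''$ is locally Lipschitz and some nonzero function $\psi(s)=c_0+\sum_{i=1}^{k_0}c_i\sigma(\lambda_is+b_i)$ satisfies $|\psi^{(k)}(s)|\le C(1+|s|)^{-2}$ a.e.\ for $0\le k\le3$.
\end{definition}

Taking finite differences shows that tanh, the sigmoid, softplus, GELU and ReLU$^k$ with integer $k\ge3$ are admissible. We replace $\psi$ by a translate and multiple of its $d$-th finite difference, enlarging $k_0$. With $\hat\psi(\tau)=\int\psi(s)e^{-i\tau s}ds$, we then have
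\begin{equation}\label{eq:psi}
\psi(0)=1,\qquad|\hat\psi(\tau)|\le C\min(|\tau|^d,|\tau|^{-3}).
\end{equation}

\subsection{Loss function}
In case (P) we use the loss of \cite{JSHK}:
\begin{align}
\LF(u,p)&=\|L_pu\|_{L^2(Q)}^2+\|Iu-f\|_{L^2(\Omega)}^2+\|u-g\|_{L^2(\Sigma)}^2,\label{eq:LF}\\
\LO(u)&=\sum_{i=1}^n|u(z_i)-y_i|^2,\qquad \LT(u,p)=\LF(u,p)+\LO(u).\nonumber
\end{align}
In case (H), the last two norms in \eqref{eq:LF} are replaced by the energy norms of $H^1(\Omega)\times L^2(\Omega)$ and $H^1(\Sigma)$. Section \ref{sec:wave} shows that $L^2$ norms do not suffice there. In both cases $\LF(u,p)=[u-u_p]_p^2$, where the seminorm $[\,\cdot\,]_p$ is the square root of the forward loss with $f=g=0$. By the trace theorems,
\begin{equation}\label{eq:trace}
[v]_p\le C\|v\|_{W(Q)}\ \text{ in case (P)},\qquad [v]_p\le C\|v\|_{H^2(Q)}\ \text{ in both cases}.
\end{equation}
We write $E_m(p)=\inf_{u\in\cN_m}\LF(u,p)$ for the best forward loss at width $m$.

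\section{Theoretical result}\label{sec3}
We first fix the parameter and bound the pointwise error by the forward loss. We then let the parameter vary, prove convergence, and show that the rate required of the loss cannot be relaxed. A constant $C$ never depends on $m$ or on the network. It does not depend on $p$ or $y$ unless a subscript says so.

\subsection{Forward problem}
We shall twice use Maurey's sampling argument (see \cite{Barron}). If $Y_1,\dots,Y_k$ are independent copies of a random element $Y$ of a Hilbert space, then expanding the square gives
\begin{equation}\label{eq:maurey}
\E\Big\|\frac1k\sum_{i=1}^kY_i-\E Y\Big\|^2\le\frac{\E\|Y\|^2}{k}.
\end{equation}
The first lemma is a known consequence \cite{Barron,SX}.

\begin{lemma}\label{lem:approx}
If $\sigma$ is admissible and $u_p\in C^\infty(\overline Q)$, then $E_m(p)\le C_p/m$.
\end{lemma}
\begin{proof}
Extend $u_p$ to a function in $C_c^\infty(\R^{1+d})$. Choose $\tau_0\neq0$ with $\hat\psi(\tau_0)\ne0$, and put $\psi_{\zeta,b}(z)=\psi(\zeta\cdot z/\tau_0+b)$. Since $\int\psi_{\zeta,b}(z)e^{-i\tau_0b}db=\hat\psi(\tau_0)e^{i\zeta\cdot z}$, Fourier inversion gives $u_p=\iint\rho(\zeta,b)\psi_{\zeta,b}\,db\,d\zeta$ with $\rho$ real and $|\rho|\le C|\hat u_p(\zeta)|$. The integral converges absolutely in $H^2(Q)$, because $\|\psi_{\zeta,b}\|_{H^2(Q)}\le C(1+|\zeta|)^4(1+|b|)^{-2}$. Hence $u_p$ is the mean of a bounded random element of $H^2(Q)$ with values in $\cN_{k_0}$. Apply \eqref{eq:maurey} and \eqref{eq:trace}.
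\end{proof}

The next lemma collects classical estimates, valid for arbitrary trial functions. The hyperbolic one is that of \cite{LLT}.

\begin{lemma}\label{lem:stab}
In case (P), let $\theta$ be smooth with compact support in $(0,T]\times\Omega$. Then for $e\in W(Q)$,
\begin{equation}\label{eq:stabP}
\|e\|_{L^2(Q)}+\|\theta e\|_{W(Q)}+\|\theta e\|_{L^\infty(0,T;H_0^1(\Omega))}\le C[e]_p .
\end{equation}
In case (H), for $e\in C^2(\overline Q)$,
\begin{equation}\label{eq:stabH}
\|e\|_{L^\infty(0,T;H^1(\Omega))}+\|e_t\|_{L^\infty(0,T;L^2(\Omega))}\le C[e]_p .
\end{equation}
\end{lemma}
\begin{proof}
(P) We use maximal regularity \cite[Ch.~III, \S6]{LSU}: a uniformly parabolic equation with smooth coefficients, source $h\in L^2(Q)$ and zero initial and boundary values has a unique solution $\varphi$, and $\|\varphi\|_{W(Q)}+\|\varphi\|_{L^\infty(0,T;H^1_0)}\le C\|h\|_{L^2(Q)}$. Solve $L_p^*\varphi=e$ with $\varphi(T)=0$ and $\varphi|_\Sigma=0$. With $\nu$ the outer normal,
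\[
\|e\|_{L^2(Q)}^2=\int_Q\varphi L_pe+\int_\Omega\varphi(0)e(0)-\int_\Sigma e\,a_p\nabla\varphi\cdot\nu\le C[e]_p\|e\|_{L^2(Q)}.
\]
Let $\theta_1$ be a second cutoff, equal to $1$ on the support of $\theta$. Testing $L_pe$ against $\theta_1^2e$ gives $\|\theta_1\nabla e\|_{L^2}\le C(\|e\|_{L^2}+\|L_pe\|_{L^2})$. Thus $\|L_p(\theta e)\|_{L^2}\le C[e]_p$, and maximal regularity applied to $\theta e$ gives \eqref{eq:stabP}.

(H) Extend $\nu$ to a smooth vector field on $\overline\Omega$. For small $\kappa>0$, the quantity
\[
\mathcal E(t)=\frac12\int_\Omega\big(e_t^2+a_p\nabla e\cdot\nabla e+e^2\big)-\kappa\int_\Omega e_t\,\nu\cdot\nabla e
\]
is comparable to $\|e(t)\|_{H^1}^2+\|e_t(t)\|_{L^2}^2$. Integration by parts gives
\[
\mathcal E'\le C\big(\mathcal E+\|L_pe\|_{L^2(\Omega)}^2\big)+\int_{\partial\Omega}\Big(e_t\,a_p\nabla e\cdot\nu+\frac\kappa2\big(a_p\nabla e\cdot\nabla e-e_t^2\big)-\kappa(a_p\nabla e\cdot\nu)\partial_\nu e\Big).
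\]
The boundary integrand is a quadratic form in $\partial_\nu e$, $e_t$ and the tangential gradient $\nabla_{\rm tan}e$. Its coefficient of $(\partial_\nu e)^2$ is $-\frac\kappa2a_p\nu\cdot\nu<0$, so it is at most $C(e_t^2+|\nabla_{\rm tan}e|^2)$. Gronwall's inequality gives \eqref{eq:stabH}.
\end{proof}

For $d\ge2$ none of these norms controls point values, and we must use the structure of the network. Let $B_r$ be the ball of radius $r$ about the origin. For a general function $v$, the next estimate holds only with $\delta^{-D}$ in place of $m\delta^{-1}$.

\begin{lemma}\label{lem:mean}
Let $D\ge2$, let $\Phi\in C_c^\infty(B_1)$ be radial, and put $\Phi_\delta=\delta^{-D}\Phi(\cdot/\delta)$. For $v\in\cR_m(\R^D)$ and $0<\delta\le1/2$,
\[
\Big|\int v\,\Phi_\delta\Big|^2\le C\,m\,\delta^{-1}\int_{B_1}v^2 .
\]
\end{lemma}
\begin{proof}
Give $B_1$ and $S^{D-1}$ their uniform probability measures, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(B_1)$. The Gegenbauer polynomials $G_l$ are defined by $\sum_lG_l(s)r^l=(1-2rs+r^2)^{-D/2}$. They are orthogonal for the distribution $\mu$ of one coordinate on $B_1$, and $N_l:=G_l(1)=\binom{l+D-1}{D-1}$. Let $U_l$ be $G_l$ normalized in $L^2(\mu)$. We recall two facts about spherical harmonics \cite[Ch.~1]{DX}. For $\omega,\eta\in S^{D-1}$:
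\begin{itemize}
\item[(a)] $\langle U_l(\omega\cdot z),U_{l'}(\eta\cdot z)\rangle=\delta_{ll'}\,G_l(\omega\cdot\eta)/N_l$. Indeed, the uniform measure on $S^{D+1}$ projects to that on $B_1$, and $G_l$ gives the zonal harmonic of degree $l$ on $S^{D+1}$.
\item[(b)] $G_l(\omega\cdot\eta)$ is the reproducing kernel in $L^2(S^{D-1})$ of the space $\mathcal H_l$ of homogeneous polynomials of degree $l$. Indeed, $\mathcal H_l$ is the sum of the spaces of spherical harmonics of degrees $l,l-2,\dots$, and the generating function above is the Poisson kernel divided by $1-r^2$.
\end{itemize}
Write $v=\sum_ig_i(\omega_i\cdot z)$ and expand $g_i=\sum_lc_{il}U_l$ in $L^2(\mu)$. Put
\[
v_l(z)=\sum_ic_{il}U_l(\omega_i\cdot z),\qquad h_l(\eta)=\sum_ic_{il}G_l(\omega_i\cdot\eta),\qquad s_l=\sum_ic_{il}.
\]
By (a) and (b), $\|v\|^2=\sum_l\|v_l\|^2$ and $\|h_l\|_{L^2(S^{D-1})}^2=N_l\|v_l\|^2$.

Let $l=2k$ and let $(Y_a)$ be a real orthonormal basis of $\mathcal H_k$, so that $\sum_aY_a^2=N_k$ on the sphere. Since $Y_aY_b\in\mathcal H_l$, fact (b) gives
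\[
M_{ab}:=\sum_{i=1}^mc_{il}Y_a(\omega_i)Y_b(\omega_i)=\int_{S^{D-1}}h_lY_aY_b .
\]
The symmetric matrix $M$ has rank at most $m$ and trace $N_ks_l$. By Bessel's inequality,
\[
\sum_{a,b}M_{ab}^2\le\sum_a\|h_lY_a\|_{L^2(S^{D-1})}^2=N_kN_{2k}\|v_l\|^2 .
\]
The Cauchy--Schwarz inequality for the nonzero eigenvalues gives $(\operatorname{tr}M)^2\le m\sum_{a,b}M_{ab}^2$. Since $N_{2k}\le2^{D-1}N_k$, we obtain
\[
s_l^2\le2^{D-1}m\,\|v_l\|^2\qquad\text{for even }l.
\]
As $\Phi$ is radial, $\gamma_l=\langle U_l(\omega\cdot z),\Phi_\delta\rangle$ is independent of $\omega$ and vanishes for odd $l$. Therefore
\[
\langle v,\Phi_\delta\rangle^2=\Big(\sum_{l\text{ even}}s_l\gamma_l\Big)^2\le2^{D-1}m\,\|v\|^2\sum_l\gamma_l^2 .
\]
The $\gamma_l$ are the coefficients in $L^2(\mu)$ of the function whose value at $s$ is the mean of $\Phi_\delta$ over $B_1\cap\{\omega\cdot z=s\}$. This function is bounded by $C/\delta$ and supported in $[-\delta,\delta]$. Hence $\sum_l\gamma_l^2\le C/\delta$.
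\end{proof}

\begin{theorem}[Sobolev inequalities for ridge sums]\label{thm:sob}
Let $U$ be a ball centered at the origin of $\R^{1+d}$ in (i), and of $\R^d$ in (ii).
\begin{itemize}
\item[(i)] For $v\in\cR_m(\R^{1+d})$, we have $|v(0)|^2\le CK_2(m)\|v\|_{W(U)}^2$.
\item[(ii)] For $v\in\cR_m(\R^d)$, we have $|v(0)|^2\le CK_1(m)\|v\|_{H^1(U)}^2$.
\end{itemize}
\end{theorem}
\begin{proof}
By a dilation we may take $U=B_2$. As in the Brezis--Gallouet inequality \cite{BG}, we treat coarse and fine scales separately. Lemma \ref{lem:mean} takes the place of a higher norm on the fine scales.

(i) Fix a radial $\Phi\in C_c^\infty(B_1)$ on $\R^{1+d}$ with integral $1$. For $\chi\in C_c^\infty(B_1)$ and $0<r\le1/2$, put $\chi^r(t,x)=r^{-d-2}\chi(t/r^2,x/r)$. Define
\[
\bar v(r)=(v*\Phi^r*\Phi^r)(0),
\]
which tends to $v(0)$ as $r\to0$. The kernel is supported in $B_1$, so in this formula we may multiply $v$ by a cutoff in $C_c^\infty(B_2)$ equal to $1$ on $B_1$. The Plancherel and Cauchy--Schwarz inequalities give
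\begin{equation}\label{eq:coarse}
|\bar v(r)|^2\le C\|v\|_{W(U)}^2\iint\frac{|\hat\Phi(r^2\tau,r\xi)|^4\,d\tau\,d\xi}{\tau^2+(1+|\xi|^2)^2}\le C\|v\|_{W(U)}^2\,\Gamma(r),
\end{equation}
where $\Gamma(r)=\int_{\R^d}(1+r|\xi|)^{-d}(1+|\xi|^2)^{-1}d\xi$. This integral is $O(1)$ for $d=1$, $O(\log(1/r))$ for $d=2$, and $O(r^{2-d})$ for $d\ge3$.

Now let $w$ be $\Delta v$ or $v_t$, and let $\chi\in C_c^\infty(B_1)$. The function $V(s,x)=(w*\chi^r)(rs,x)$ belongs to $\cR_m$. The substitution $t=rs$ turns the parabolic kernel $\Phi^r$ into the radial kernel $\Phi_r$, that is, $(w*\chi^r*\Phi^r)(0)=\int V\Phi_r$. Lemma \ref{lem:mean} and Young's inequality yield
\begin{equation}\label{eq:key}
|(w*\chi^r*\Phi^r)(0)|^2\le\frac{Cm}{r}\int_{B_1}V^2\le\frac{Cm}{r^2}\int_{B_1}(w*\chi^r)^2\le\frac{Cm}{r^2}\|\chi\|_{L^1}^2\|w\|_{L^2(U)}^2 .
\end{equation}
Since $\Phi$ is radial, $x\Phi=-\nabla\Psi$, where $\Psi(z)=\int_{|z|}^\infty\rho\,\Phi(\rho)\,d\rho$ belongs to $C_c^\infty(B_1)$. Thus
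\[
r\partial_r\Phi^r=-\big(\dv(x\Phi)+2\partial_t(t\Phi)\big)^r=r^2\big(\Delta(\Psi^r)-2\partial_t((t\Phi)^r)\big),
\]
and so
\[
\bar v'(r)=2r\,(\Delta v*\Psi^r*\Phi^r)(0)-4r\,(v_t*(t\Phi)^r*\Phi^r)(0).
\]
By \eqref{eq:key}, $|\bar v'(r)|\le C\sqrt m\,\|v\|_{W(U)}$. Integrating from $0$ to $r$ and using \eqref{eq:coarse}, we find
\[
|v(0)|^2\le C\big(\Gamma(r)+mr^2\big)\|v\|_{W(U)}^2 .
\]
The choice $r=\frac12m^{-1/d}$ proves (i).

(ii) For $d=1$ this is the Sobolev embedding. For $d\ge2$, take $\Phi$ on $\R^d$ and $\bar v(r)=(v*\Phi_r*\Phi_r)(0)$. As before, $|\bar v(r)|^2\le C\Gamma(r)\|v\|_{H^1(U)}^2$. Since $\partial_r\Phi_r=-\dv((x\Phi)_r)$,
\[
\bar v'(r)=-2\sum_{k=1}^d\big(\partial_kv*(x_k\Phi)_r*\Phi_r\big)(0).
\]
Lemma \ref{lem:mean}, applied to $\partial_kv*(x_k\Phi)_r\in\cR_m$, gives $|\bar v'(r)|\le C\sqrt{m/r}\,\|v\|_{H^1(U)}$. Hence $|v(0)|^2\le C(\Gamma(r)+mr)\|v\|_{H^1(U)}^2$, and we take $r=\frac12m^{-1/(d-1)}$.
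\end{proof}

\begin{theorem}\label{thm:forward}
Assume (P) or (H). Let $Z\subset Q$ be compact and $s>0$. There is a constant $C$ such that, for all $m\ge1$, $u\in\cR_m$ and $p\in P$,
\begin{equation}\label{eq:forward}
\max_Z|u-u_p|^2\le C\big(K(m)\,\LF(u,p)+m^{-s}\big).
\end{equation}
\end{theorem}
\begin{proof}
Choose $\rho>0$ such that the closed $\rho$-neighborhood $Z'$ of $Z$ lies in $Q$. Multiply $u_p$ by a cutoff in $C_c^\infty(Q)$ equal to $1$ near $Z'$, and truncate the Chebyshev expansion of the product on a cube containing $Q$. This gives a polynomial $\pi$ of degree less than $N$ with $\|u_p-\pi\|_{C^2(Z')}\le C_kN^{-k}$ for every $k$, uniformly in $p$. The polynomials of degree less than $N$ form a space of dimension at most $N^{d+1}$, spanned by powers of linear forms. So for $N=\lfloor m^{1/(d+1)}\rfloor$,
\[
\pi\in\cR_m,\qquad u-\pi\in\cR_{2m},\qquad\|u_p-\pi\|_{C^2(Z')}^2\le Cm^{-s-1}.
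\]
Let $z=(t,x)\in Z$. In case (P), apply Theorem \ref{thm:sob}(i) to $u-\pi$ on the ball of radius $\rho$ about $z$, and use \eqref{eq:stabP} with $\theta=1$ on $Z'$. In case (H), apply Theorem \ref{thm:sob}(ii) to $(u-\pi)(t,\cdot)$ on the ball of radius $\rho$ about $x$, and use \eqref{eq:stabH}. In both cases,
\[
|(u-\pi)(z)|^2\le CK(2m)\big([u-u_p]_p^2+m^{-s-1}\big).
\]
Since $K(2m)\le2K(m)\le2m$, this gives \eqref{eq:forward}.
\end{proof}

\begin{remark}
The argument on time slices also works in case (P), by the last term in \eqref{eq:stabP}. It gives \eqref{eq:forward} for compact $Z\subset(0,T]\times\Omega$, with $K_1$ in place of $K_2$. So the error bounds extend to observations at the final time, with the same threshold when $d\le2$.
\end{remark}

\begin{remark}
Theorem 3.3 of \cite{JSHK} concerns $L^\infty(0,T;H_0^1(\Omega))$ without a cutoff. Its proof uses exact boundary values and the $H^1$ norm of the initial error. For the loss \eqref{eq:LF} a cutoff is needed. Indeed, if $\phi_\lambda$ is a normalized Dirichlet eigenfunction with eigenvalue $\lambda$, the solution $\lambda^{-1/2}\exp(-\lambda t)\phi_\lambda$ of the heat equation has seminorm $\lambda^{-1/2}$, while its initial gradient has norm $1$.
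\end{remark}

\subsection{Inverse problem}
\begin{definition}[\cite{JSHK}]
The observation set is \emph{clear} if $F$ is injective on $P$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Assume (P) or (H).
\begin{itemize}
\item[(i)] For every $s>0$ there is a constant $C$ such that, for all $m\ge1$, $u\in\cR_m$, $p\in P$ and $y\in\R^n$,
\begin{equation}\label{eq:lower}
|F(p)-y|^2\le C\big(K(m)\,\LF(u,p)+\LO(u)+m^{-s}\big).
\end{equation}
\item[(ii)] Let the observation set be clear and $y=F(p^*)$. If $u_j\in\cR_{m_j}$ and $p_j\in P$ satisfy
\[
K(m_j)\,\LF(u_j,p_j)+\LO(u_j)\to0,
\]
then $p_j\to p^*$. Moreover, $u_j\to u_{p^*}$ locally uniformly in $Q$ and in the norms of Lemma \ref{lem:stab}.
\end{itemize}
Assume now (P) or (H$_0$). Let $\sigma$ be admissible and let $u_q\in C^\infty(\overline Q)$ for every $q\in P$.
\begin{itemize}
\item[(iii)] Put $\ell_m(q)=\inf_{u\in\cN_m}\LT(u,q)$. For all $q\in P$ and $y\in\R^n$,
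\begin{equation}\label{eq:twosided}
C^{-1}|F(q)-y|^2\le\liminf_{m\to\infty}K(m)\ell_m(q)\le\limsup_{m\to\infty}K(m)\ell_m(q)\le C|F(q)-y|^2 .
\end{equation}
If $d\ge2$, this remains true when the infimum is restricted to networks with $\LO(u)=0$.
\item[(iv)] Let the observation set be clear, and let $y=F(p^*)$ with $p^*$ not isolated in $P$. Given $m_j\to\infty$ and tolerances $\varepsilon_j>0$, let $P_j=\{q\in P:\ell_{m_j}(q)<\varepsilon_j\}$. Then, with $\sup\emptyset=0$,
\[
\sup_{q\in P_j}\dist(q,p^*)\to0\qquad\text{if and only if}\qquad\varepsilon_jK(m_j)\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
Part (i) is Theorem \ref{thm:forward} with $Z=\{z_1,\dots,z_n\}$, together with the triangle inequality.

For (ii), put $\lambda_j=\LF(u_j,p_j)$, so that $\lambda_j\to0$. We may assume $m_j\to\infty$. Indeed, since $K(m)\le m$, replacing $m_j$ by $\max(m_j,\lceil(\lambda_j+1/j)^{-1/2}\rceil)$ preserves the hypotheses. By Lemma \ref{lem:stab} and Theorem \ref{thm:forward}, $u_j-u_{p_j}\to0$ in all the stated senses. By (i), $F(p_j)\to F(p^*)$.

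If $p\to q$, then $[u_q-u_p]_p=\|(L_p-L_q)u_q\|_{L^2(Q)}\to0$. So $u_p\to u_q$ in the norms of Lemma \ref{lem:stab}. The convergence is also locally uniform, because $\{u_p\}$ is locally bounded in $C^1$. In particular $F$ is continuous. A continuous injection on a compact space has a continuous inverse on its image. Hence $p_j\to p^*$, and then $u_{p_j}\to u_{p^*}$.
\end{proof}

For the converse we construct spikes of the smallest possible cost.

\begin{lemma}\label{lem:spike}
Assume (P) or (H$_0$), let $d\ge2$, and let $\sigma$ be admissible. There is $m_0$ such that, for all $m\ge m_0$, $q\in P$ and $\eta\in\R^n$, some $S\in\cN_m$ satisfies
\[
S(z_i)=\eta_i\quad(1\le i\le n),\qquad[S]_q^2\le C|\eta|^2/K(m).
\]
\end{lemma}
\begin{proof}
It suffices to find, for each $i$ and all large $m$, a network $S^i\in\cN_m$ with
\begin{equation}\label{eq:onespike}
S^i(z_i)=1,\qquad|S^i(z_k)|\le\frac1{2n}\quad(k\ne i),\qquad[S^i]_q^2\le\frac C{K(m)}.
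\end{equation}
Indeed, the matrix $(S^i(z_k))$ then has an inverse of norm at most $2$, and we take a linear combination of such networks of width $\lfloor m/n\rfloor$. Translate the coordinates so that $z_i=0$.

\emph{Step 1: a random ridge function.} For $0<r\le1$ define
\[
S_r(t,x)=\begin{cases}\psi\big(t/r^2+\xi\cdot x/r\big),\quad\xi\text{ standard Gaussian in }\R^d,&\text{in case (P)},\\[2pt]
\psi\big((t+\xi\cdot a_q^{-1/2}x)/r\big),\quad\xi\text{ uniform on }S^{d-1},&\text{in case (H$_0$)}.\end{cases}
\]
Then $S_r\in\cN_{k_0}$ and $S_r(0)=1$. In case (P), let $\|\cdot\|_X$ be the norm of $W(\R\times\Omega)$. In case (H$_0$), let
\[
\|v\|_X^2=\int_{\R\times\Omega'}\big(v^2+v_t^2+|\nabla v|^2\big)+\int_{\R\times\partial\Omega}\big(v^2+v_t^2+|\nabla v|^2\big),
\]
where $\Omega'$ is a ball containing all points within distance $\max_q\|a_q\|^{1/2}$ of $\Omega$.

Every finite linear combination $v$ of realizations of the $S_r$ satisfies $[v]_q\le C\|v\|_X$. In case (P) this is \eqref{eq:trace}. In case (H$_0$), we have $v_{tt}=\dv(a_q\nabla v)$ on $\R^{1+d}$, so $L_qv$ contains only lower order terms. By the local energy inequality, the initial energy in $\Omega$ is at most the mean energy in $\Omega'$ over the following unit time interval. The initial $L^2$ norm is bounded by the trace inequality in $t$, and the boundary term is part of $\|v\|_X$.

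Integrating first in $t$, we obtain in both cases
\begin{equation}\label{eq:single}
\E\|S_r\|_X^2\le Cr^{-\alpha}.
\end{equation}

\emph{Step 2: its mean.} Let $\bar S_r=\E S_r$, and let $\Theta_r(\tau,x)$ be its Fourier transform in $t$. By Plancherel's theorem, $\|v\|_X^2=\int|\hat v(\tau,\cdot)|_\tau^2\,d\tau$, where $|\cdot|_\tau$ is the norm on functions of $x$ obtained by replacing $\partial_t$ with $i\tau$, suitably normalized. Put $\mu=r^\alpha|\tau|$. In case (P),
\[
\Theta_r=r^2\hat\psi(r^2\tau)\exp(-r^2\tau^2|x|^2/2).
\]
Integrating over $x\in\R^d$ gives
\[
|\Theta_r|_\tau\le Cr^2|\hat\psi(r^2\tau)|\,(1+|\tau|+r^2\tau^2)(r|\tau|)^{-d/2}\le Cr^{d/2}|\hat\psi(r^2\tau)|\,(1+\mu)^2\mu^{-d/2}.
\]
In case (H$_0$), $\Theta_r=r\hat\psi(r\tau)\,\mathcal J(\tau a_q^{-1/2}x)$, where $\mathcal J(\zeta)=\E e^{i\xi\cdot\zeta}$. The standard decay of Bessel functions gives $|\mathcal J(\zeta)|+|\nabla\mathcal J(\zeta)|\le C|\zeta|^{-(d-1)/2}$. Since $|x|^{1-d}$ is integrable on $\Omega'$ and on $\partial\Omega$,
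\[
|\Theta_r|_\tau\le Cr|\hat\psi(r\tau)|\,(1+|\tau|)|\tau|^{-(d-1)/2}\le Cr^{(d-1)/2}|\hat\psi(r\tau)|\,(1+\mu)\mu^{-(d-1)/2}.
\]
By \eqref{eq:psi}, in both cases
\[
|\Theta_r|_\tau\le Cr^{(d-2)/2}h_r(\tau),\qquad h_r(\tau)=\frac{r^{\alpha/2}}{1+r^\alpha|\tau|}.
\]
For $r'\le r$ and $\rho=(r'/r)^\alpha$, we have
\[
\int h_rh_{r'}\,d\tau=2\rho^{1/2}\int_0^\infty\frac{d\mu}{(1+\mu)(1+\rho\mu)}\le C\rho^{1/4}.
\]
Schur's test therefore gives, for any finite set $\Lambda\subset\{2^{-1},2^{-2},\dots\}$,
\begin{equation}\label{eq:means}
\Big\|\sum_{r\in\Lambda}\bar S_r\Big\|_X^2\le C\sum_{r\in\Lambda}r^{d-2}.
\end{equation}

\emph{Step 3: sampling.} Let $J$ be the largest integer with $2k_0\,2^{J(d-2+\alpha)}\le m$. Take $\Lambda=\{2^{-J}\}$ if $d\ge3$, and $\Lambda=\{2^{-1},\dots,2^{-J}\}$ if $d=2$. Independently for each $r\in\Lambda$, let $V_r$ be the average of $r^{-(d-2+\alpha)}$ independent copies of $S_r$. Set $S=|\Lambda|^{-1}\sum_{r\in\Lambda}V_r$. Then $S\in\cN_m$ and $S(0)=1$. By \eqref{eq:maurey} and \eqref{eq:single}, $\E\|V_r-\bar S_r\|_X^2\le Cr^{d-2}$. Independence and \eqref{eq:means} give
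\[
\E\|S\|_X^2\le\frac C{|\Lambda|^2}\sum_{r\in\Lambda}r^{d-2}\le\frac C{K(m)}.
\]

Fix $z\ne0$. As $r\to0$, the argument of $\psi$ in $S_r(z)$ tends to infinity in absolute value almost surely. Hence $\E|S_r(z)|\to0$. In case (H$_0$) this is uniform in $q$, by Dini's theorem for the majorant $C\,\E(1+|t+\xi\cdot a_q^{-1/2}x|/r)^{-2}$. Averaging over $\Lambda$ shows that $\E|S(z)|\to0$ as $m\to\infty$. By Markov's inequality, some realization of $S$ satisfies \eqref{eq:onespike} once $m$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii) and (iv)]
Let $s>0$, and choose $v\in\cN_m$ with $\LF(v,q)\le E_m(q)+m^{-s}$. Put $\eta_i=y_i-v(z_i)$. By Theorem \ref{thm:forward},
\[
|\eta|^2\le C|F(q)-y|^2+CK(m)\big(E_m(q)+m^{-s}\big).
\]
If $d=1$, take $u=v$. If $d\ge2$, take $u=v+S$ with $S$ from Lemma \ref{lem:spike}. Then $\LO(u)=0$ and $\LF(u,q)\le2\LF(v,q)+C|\eta|^2/K(m)$. In either case, for $m\ge m_0$,
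\begin{equation}\label{eq:upper}
\ell_{2m}(q)\le\LT(u,q)\le C\Big(\frac{|F(q)-y|^2}{K(m)}+E_m(q)+m^{-s}\Big).
\end{equation}
Lemma \ref{lem:approx} gives $K(m)E_m(q)\to0$. So \eqref{eq:upper} with $s=1$, together with $\ell_{2m+1}\le\ell_{2m}$, proves the upper bound in \eqref{eq:twosided}. The lower bound follows from \eqref{eq:lower}.

In (iv), sufficiency follows from (ii). Conversely, suppose that $\varepsilon_jK(m_j)\ge c>0$ for infinitely many $j$. Since $F$ is continuous and $p^*$ is not isolated, there is $q\ne p^*$ for which the right side of \eqref{eq:twosided} is less than $c$. This fixed $q$ belongs to infinitely many $P_j$.
\end{proof}

Since the same $K(m)$ appears in \eqref{eq:lower} and \eqref{eq:upper}, it cancels when the loss is minimized. As a result, wide networks do not amplify noise in the recovered parameter.

\begin{corollary}\label{cor:noise}
Under the assumptions of Theorem \ref{thm:main}(iii), let $|y-F(p^*)|\le\delta$, $s\ge1$ and $m\ge m_0$. Suppose that $(u,p)\in\cN_{2m}\times P$ satisfies $\LT(u,p)\le2\inf_q\ell_{2m}(q)+m^{-s-1}$. Then
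\[
|F(p)-F(p^*)|^2\le C\big(\delta^2+K(m)E_m(p^*)+m^{-s}\big)\le C\delta^2+C_{p^*}\frac{K(m)}m .
\]
\end{corollary}
\begin{proof}
Use \eqref{eq:upper} with $q=p^*$ and exponent $s+1$. It gives $\LT(u,p)\le C(\delta^2/K(m)+E_m(p^*)+m^{-s-1})$. Insert this in \eqref{eq:lower}, and apply the triangle inequality and Lemma \ref{lem:approx}.
\end{proof}

\begin{remark}\label{rem:hard}
In \cite{JSHK} the condition $g=0$ is imposed exactly, by multiplying the network by a smooth function $b(x)$ that vanishes on $\partial\Omega$. In case (P) our results hold for these trial functions, provided $b>0$ in $\Omega$. In Theorem \ref{thm:forward} one approximates $u_p/b$ by polynomials. In Lemma \ref{lem:spike} one uses that multiplication by $b$ is bounded on $W(Q)$. The smoothness hypothesis becomes $u_q/b\in C^\infty(\overline Q)$.
\end{remark}

Finally, we show that the restriction to one hidden layer is essential. It is known that a second layer permits localization \cite{CLM}, and we use the classical realization of products by divided differences \cite{Pinkus}. Let $\cN_{m,k}$ be the set of networks with two hidden layers, of $m$ and $k$ nodes.

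\begin{theorem}\label{thm:deep}
Assume (P), let $d\ge2$, and let $\sigma\in C^\infty(\R)$ be admissible. There is $k=k(d,n,\sigma)$ such that, for every $y\in\R^n$ and every $q$ with $u_q\in C^\infty(\overline Q)$,
\[
\inf_{u\in\cN_{m+k,\,k}}\LT(u,q)\le E_m(q)\quad(d\ge3),\qquad\inf_{u\in\cN_{km,\,km}}\LT(u,q)\le\frac{C_{q,y}}m\quad(d=2).
\]
Both bounds are $o(1/K(m))$, whether or not $q$ agrees with the observations.
\end{theorem}
\begin{proof}
Let $\Pi_r(t,x)=\psi(t/r^2)\prod_{l=1}^d\psi(x_l/r)$ for $r\le1$. Then $\Pi_r(0)=1$ and $\|\Pi_r\|_{W(\R^{1+d})}^2\le Cr^{d-2}$. Also $\Pi_r(z)\to0$ as $r\to0$ for each $z\neq0$. Given $v\in\cN_m$, consider
\begin{equation}\label{eq:deep}
\tilde u=v+\sum_{i=1}^n\big(y_i-v(z_i)\big)\,\Pi(\cdot-z_i).
\end{equation}
If $d\ge3$, take $\Pi=\Pi_r$. Then $\LT(\tilde u,q)\to\LF(v,q)$ as $r\to0$.

If $d=2$, the functions $\Pi_r$ are bounded in $W(\R^3)$ and tend to zero in $L^2$, so they tend to zero weakly in $W(\R^3)$. Choose $r_1,\dots,r_m$ successively, so small that the pairwise inner products of the $\Pi_{r_l}$, and their values at the points $z_i-z_{i'}\neq0$, are at most $1/m$ in absolute value. Their average $\Pi$ satisfies $\|\Pi\|_W^2\le C/m$. Take $v$ with $\LF(v,q)\le C_q/m$. The values $v(z_i)$ are bounded by Theorem \ref{thm:forward}, so $\LT(\tilde u,q)\le C_{q,y}/m$.

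It remains to approximate \eqref{eq:deep} in $C^2(\overline Q)$ by networks of the stated size. The function $v$ and each factor of $\Pi_r$ are affine functions of nodes in the first layer. An admissible $\sigma$ is not a polynomial, so for each $l\ge1$ there is $b$ with $\sigma^{(l)}(b)\ne0$. We have
\[
h^{-l}\sum_{A\subset\{1,\dots,l\}}(-1)^{l-|A|}\sigma\Big(b+h\sum_{i\in A}X_i\Big)=X_1\cdots X_l\int_{[0,1]^l}\sigma^{(l)}(b+h\,\theta\cdot X)\,d\theta .
\]
As $h\to0$, this tends to $\sigma^{(l)}(b)X_1\cdots X_l$ in $C^2$ on bounded sets. We use it with $l=1$ for $v$, and with $l=d+1$ for each product. Each product costs $(d+1)k_0$ nodes in the first layer and $2^{d+1}$ in the second.
\end{proof}

\section{Examples}\label{sec4}
We illustrate the results on two equations treated numerically in \cite{JSHK}. Let $\Omega$ be the unit disc, and let $\phi>0$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda$. We take $P=[1,2]$, $g=0$, $\sigma=\tanh$, and a single exact observation $y=F(p^*)$ at a point $(t_1,x_1)\in Q$.

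\subsection{2D Heat equation}
For $u_t=p\Delta u$ with $u(0)=\phi$, we have $F(p)=e^{-p\lambda t_1}\phi(x_1)$. Its derivative does not vanish, so the observation is clear. Theorem \ref{thm:main}(i) gives
\begin{equation}\label{eq:example}
|p-p^*|^2\le C\big((1+\log m)\,\LT(u,p)+m^{-s}\big)\qquad\text{for all }u\in\cN_m,\ p\in P.
\end{equation}
On the other hand, fix $q\ne p^*$. By Theorem \ref{thm:main}(iii), for large $m$ there are $u_m\in\cN_m$ that fit the observation exactly and satisfy $\LT(u_m,q)\le C|q-p^*|^2/\log m$. The total loss tends to zero, while the parameter stays at $q$ and $u_m\to u_q$ in $L^2(Q)$. Thus Theorem 3.4 of \cite{JSHK} fails without a condition on the rate. By Remark \ref{rem:hard} with $b=\phi$, it also fails when the boundary values are exact.

\subsection{2D Wave equation}\label{sec:wave}
For $u_{tt}=p^2\Delta u$ with $Iu=(\phi,0)$, we have $F(p)=\cos(p\sqrt\lambda\,t_1)\phi(x_1)$. If $2\sqrt\lambda\,t_1<\pi$, then $F'$ does not vanish on $P$. So \eqref{eq:example} holds again, and the logarithm is again necessary.

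This example also explains the energy norms in case (H). For a unit vector $\omega$, put
\[
v_r(t,x)=\sum_\pm\psi\Big(\frac{\omega\cdot(x-x_1)\pm qt-qt_1}{r}\Big)\in\cN_{2k_0}.
\]
This function solves the wave equation with speed $q$ and has zero initial velocity. Its initial and boundary values have squared $L^2$ norms $O(r)$, and $v_r(t_1,x_1)\to1$ as $r\to0$. With $L^2$ penalties, a fixed number of extra nodes would therefore remove the observation loss at arbitrarily small cost, for every $q$.

\section{Conclusion}\label{sec5}
For networks with one hidden layer, the forward loss controls interior point values up to the factor $K(m)$, whatever the weights. A total loss of size $o(1/K(m))$ therefore identifies the parameter and the solution. For parabolic equations and for hyperbolic equations with constant principal part, the least loss at a wrong parameter has exact order $1/K(m)$, so no weaker rate suffices. In one space dimension a vanishing loss is enough, as stated in \cite{JSHK}. In higher dimensions the width and the depth of the network both matter.

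Several questions remain. Like those of \cite{JSHK}, our theorems concern linear equations and the loss with exact integrals. They do not address quadrature or the success of gradient descent. The constructions do not cover the sine activation, although the error bounds do. For $d\ge3$, we have not determined the sharp threshold for hyperbolic equations with variable principal part, or for parabolic observations at the final time.

\end{document}
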